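\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}
\begin{frontmatter}
\title{The exact effect of the true variance in the inequalities of Azuma--Hoeffding and McDiarmid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the inequalities of Azuma--Hoeffding and McDiarmid improve when the true variance is known to be at most a fraction $\sigma^2$ of the usual variance proxy. For martingales with differences bounded by one, the worst-case probability of a moderate deviation $x\sqrt n$ is multiplied by $1-e^{-\sigma^2x^2/2}$, asymptotically and uniformly in $\sigma$. For functions of independent random variables the gain is much larger: the Gaussian tail is shifted by an explicit amount $\delta(\sigma)$. This shift is optimal, even for maxima of empirical processes. Both results come with non-asymptotic bounds for arbitrary weights. We also prove that the best constant in Fan's bound on the Laplace transform of a martingale with bounded differences is $0.6388\ldots$
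\end{abstract}

\begin{keyword}
martingales; true variance; Azuma--Hoeffding's inequality; McDiarmid's inequality; optimal stopping; isoperimetry; maxima of empirical processes
\MSC Primary 60G42; 60E15; Secondary 60F10; 60G40
\end{keyword}
\end{frontmatter}

\section{Introduction}

The simplest concentration inequalities measure the fluctuations of a random variable by the largest possible size of its increments. The resulting variance proxy is often far larger than the variance, which in many problems can be computed separately. It is then natural to look for bounds that use both quantities.

Let $S_k=X_1+\dots+X_k$ be a martingale with $|X_i|\le a_i$, and put $A^2=\sum_{i=1}^na_i^2$. Azuma--Hoeffding's inequality \cite{A67,H63} reads
\begin{equation}\label{azuma}
\PP(S_n\ge xA)\le e^{-x^2/2},\qquad x>0.
\end{equation}
McDiarmid \cite{M89} proved the same bound for $Z-\E Z$ when $Z$ is a function of independent random variables with bounded differences $c_i=2a_i$. Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\Pb=1-\Phi$. Pinelis \cite{P06} replaced the right-hand side of (\ref{azuma}) by $5.7\,\Pb(x)$ in both settings. For martingales with equal $a_i$ the optimal bound is known; see Dzindzalieta \cite{D13} and Kato \cite{K19}. Other refinements of McDiarmid's inequality can be found in \cite{B07,R13,EVG}. These bounds do not involve $\Var(S_n)$ or $\Var(Z)$, and Freedman's inequality \cite{F75} requires control of the conditional variances.

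Fan \cite{Fan} brought the true variance into the problem. Using a moment inequality of Rio \cite{R09}, he showed for equal $a_i$ that
\begin{equation}\label{fan}
\E e^{\lambda S_n}\le\exp\Big\{\frac{\lambda^2\Var(S_n)}{2(1-KA\lambda)}\Big\},\qquad 0\le\lambda<\frac1{KA},
\end{equation}
with $K=2^{3/2}/3=0.9428\ldots$ He deduced the Bernstein type bound
\begin{equation}\label{fantail}
\PP(S_n\ge t)\le\exp\Big\{-\frac{t^2}{2(\Var(S_n)+KAt)}\Big\},
\end{equation}
and carried it over to random functions and to maxima of empirical processes through Doob's martingale.

Inequality (\ref{fantail}) does not yet show what the variance is worth. Indeed, it holds with $K=1/2$ for a simple reason. For $t\ge2A$ it follows from (\ref{azuma}), and for $t\le2A$ it follows from Cantelli's inequality and $\log(1+u)\ge2u/(2+u)$. So we ask: \emph{how much is gained by using the variance and the bounds on the increments together, and does independence change the answer?}

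Suppose that $a_i=1$ and that the variance is at most $\sigma^2n$, where $0<\sigma<1$ is fixed. Let $x\to\infty$ with $x=o(n^{1/4})$. We prove that the largest possible probability of a deviation $x\sqrt n$ is asymptotically equivalent to
\begin{align}
&2\big(1-e^{-\sigma^2x^2/2}\big)\,\Pb(x)&&\text{for martingales,}\label{ans1}\\
&\Pb\big(x+\delta(\sigma)\big)&&\text{for functions of independent variables,}\label{ans2}
\end{align}
where $\delta(\sigma)>0$ is given by
\begin{equation}\label{delta}
\delta(\sigma)=\E\max(G,a),\qquad \Var\big(\max(G,a)\big)=\sigma^2.
\end{equation}
Formula (\ref{ans1}) holds uniformly in $\sigma\in(0,1]$. Hence, for martingales, the variance is of no help once $x\gg1/\sigma$. Under independence, any fixed deficit of variance gains a factor that is exponentially small in $x$. In particular, (\ref{ans2}) cannot be obtained from the variance and the increment bounds of Doob's martingale. We give non-asymptotic counterparts of both formulas for arbitrary weights. We also find the best constant in (\ref{fan}), and show that it serves for unequal $a_i$ as well.

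Our martingale bounds rest on a lemma that transfers solutions of Brownian optimal stopping problems to discrete time without loss. It extends the comparison argument of Eaton \cite{E74} for functions with a convex second derivative. For independent variables we combine Talagrand's induction on the coordinates \cite{T95} with a one-dimensional transport estimate.

Section \ref{mart} deals with martingales, and Section \ref{ind} with functions of independent random variables. Section \ref{emp} gives the consequences for empirical processes and self-bounding functions.

\section{Sharp inequalities for martingales}\label{mart}

In this section $(X_i,\mathcal F_i)_{1\le i\le n}$ are martingale differences with $|X_i|\le a_i$ for some constants $a_i$. We write
\[
S_0=0,\qquad S_n^*=\max_{0\le k\le n}S_k,\qquad A^2=\sum_{i=1}^na_i^2>0,
\]
and $\sigma\in(0,1]$ is any number such that $\Var(S_n)\le\sigma^2A^2$. The following lemma will be used three times. In it, $t$ is the remaining time and subscripts denote partial derivatives.

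\begin{lemma}\label{disc}
Let $A=1$ and $\gamma\ge0$. Let $U(t,s)$ be continuous on $[0,1]\times\mathbf R$ and of class $C^1$ on $(0,1]\times\mathbf R$. Assume that, for every $t>0$,
\begin{enumerate}
\item[(a)] $U_t(t,\cdot)$ is nonnegative and convex;
\item[(b)] $U_s(t,\cdot)$ is locally Lipschitz, and $\frac12U_{ss}\le U_t+\gamma$ for almost all $s$.
\end{enumerate}
Then $\E U(0,s+S_n)\le U(1,s)+\gamma\Var(S_n)$ for every real $s$.
\end{lemma}
\emph{Proof.} By successive conditioning, it is enough to prove
\begin{equation}\label{onestep}
\E U(t-a^2,s+X)\le U(t,s)+\gamma\E X^2
\end{equation}
when $\E X=0$, $|X|\le a$ and $a^2\le t\le1$. By continuity we may assume $a^2<t$. Convolution in $s$ with a smooth, compactly supported probability density preserves (a) and (b). So we may also assume that $U_{ss}$ and $U_{ts}$ are continuous.

Fix $|x|\le a$. For $\theta\in[0,1]$, put $t_\theta=t-a^2\theta(2-\theta)$ and
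\[
F(\theta)=U(t_\theta,s+\theta x)+(1-\theta)\,x\,U_s(t_\theta,s+\theta x).
\]
With all derivatives evaluated at $(t_\theta,s+\theta x)$,
\[
F'(\theta)=(1-\theta)\big(x^2U_{ss}-2a^2U_t\big)-2a^2(1-\theta)^2\,x\,U_{ts}.
\]
By (b) and $U_t\ge0$, the first term is at most $2(1-\theta)\gamma x^2$. By the convexity in (a), $xU_{ts}(t_\theta,s+\theta x)\ge xU_{ts}(t_\theta,s)$. Integrating over $\theta$, we find
\[
U(t-a^2,s+x)\le U(t,s)+\beta x+\gamma x^2,
\]
where $\beta$ does not depend on $x$. This gives (\ref{onestep}). \qed

\subsection{Best constant in the Bernstein type inequality}

Let $\kappa=0.6388\ldots$ be the unique positive root of
\begin{equation}\label{kappa}
(1-\kappa^2)\varphi(\kappa)=\kappa^3\Phi(\kappa).
\end{equation}

\begin{theorem}\label{thk}
For all $y\ge0$,
\begin{equation}\label{cubic}
\E(S_n-y)_+^3\le3\kappa A\,\E(S_n-y)_+^2.
\end{equation}
Consequently, for all integers $k\ge2$ and all $0\le\lambda<1/(\kappa A)$,
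\begin{equation}\label{bern}
\E|S_n|^k\le\frac{k!}2(\kappa A)^{k-2}\Var(S_n),\qquad
\E e^{\lambda S_n}\le1+\frac{\lambda^2\Var(S_n)}{2(1-\kappa A\lambda)}.
\end{equation}
In particular, (\ref{fan}) holds with $K=\kappa$. No smaller constant is valid for all $n$ in (\ref{fan}), (\ref{cubic}) or (\ref{bern}), even if $a_1=\dots=a_n$.
\end{theorem}

\begin{remark}
The number $\kappa$ comes from the problem of stopping the integral of Brownian motion before a fixed time, whose square-root boundary is classical; see Miroshnichenko \cite{Mi75} and Bather \cite{Ba83}. The point of Theorem \ref{thk} is that this constant is valid in discrete time for every $n$, and controls all the moments.
\end{remark}

\noindent\emph{Proof of Theorem \ref{thk}.} We may take $A=1$. The numbers $m_j=\E(G+\kappa)_+^j$ satisfy
\[
m_1=\kappa\Phi(\kappa)+\varphi(\kappa),\qquad m_2=\kappa m_1+\Phi(\kappa),\qquad m_3=\kappa m_2+2m_1.
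\]
Thus (\ref{kappa}) says that $m_1=\kappa m_2$, whence $m_3=3\kappa m_2$. Define
\[
g(z)=3z+m_2^{-1}\E(G-z)_+^3\quad(z\ge-\kappa),\qquad g(z)=0\quad(z<-\kappa).
\]
Then $g(-\kappa)=g'(-\kappa)=0$, and $g''>0$ on $(-\kappa,\infty)$. So $g$ is of class $C^1$, is positive on $(-\kappa,\infty)$, and grows linearly. Put
\[
V(t,z)=z^3+t^{3/2}g(z/\sqrt t),\qquad V(0,z)=z^3.
\]
For $z<-\kappa\sqrt t$ we have $\frac12V_{zz}=3z\le0=V_t$. For $z>-\kappa\sqrt t$ we have $V=z^3+3tz+m_2^{-1}\E(\sqrt tG-z)_+^3$, and therefore
\begin{equation}\label{heat}
V_t=\tfrac12V_{zz}=3z+3m_2^{-1}\E(\sqrt tG-z)_+.
\end{equation}
The last expression is convex in $z$. At $z=-\kappa\sqrt t$ it vanishes and has slope $3(1-\Phi(\kappa)/m_2)>0$. Hence $V_t(t,\cdot)$ is nonnegative and convex on $\mathbf R$.

For $t\le1$, set $U(t,s)=V(t,s-\kappa)+\kappa^3-3\kappa^2s$ if $s\ge0$, and $U(t,s)=0$ if $s<0$. Since $(s-\kappa)/\sqrt t\le-\kappa$ for $s\le0$, this can be written as
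\[
U(t,s)=s_+^3-3\kappa s_+^2+t^{3/2}g\big((s-\kappa)/\sqrt t\big).
\]
So $U$ satisfies the assumptions of Lemma \ref{disc} with $\gamma=0$. As $U(1,-y)=0$, we obtain (\ref{cubic}).

For $k\ge3$, multiply (\ref{cubic}) by $y^{k-3}$ and integrate over $y>0$. This gives
\[
\E(S_n)_+^{k+1}\le(k+1)\kappa\,\E(S_n)_+^k.
\]
The case $k=2$ is (\ref{cubic}) with $y=0$. The same inequalities hold for $-S_n$, and the moment bounds in (\ref{bern}) follow by induction. Summing the exponential series gives the bound on the Laplace transform.

It remains to prove optimality. Each of the inequalities, with a constant $K$ in place of $\kappa$, implies $\E S_n^3\le3KA\,\E S_n^2$; for the Laplace transforms, expand at $\lambda=0$. Let $0<K<\kappa$, let $B$ be a standard Brownian motion, and put
\[
\tau=\inf\{u\in[0,1]:B_u-K\le-\kappa\sqrt{1-u}\}\wedge1.
\]
By (\ref{heat}) and It\^o's formula, $\E(B_\tau-K)^3=V(1,-K)$. That is,
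\begin{equation}\label{strict}
\E B_\tau^3-3K\,\E B_\tau^2=g(-K)>0.
\end{equation}
The variable $B_\tau=\int_0^1\mathbf 1_{\{u\le\tau\}}dB_u$ is an $L^2$ limit of sums
\[
\sum_{j=0}^{N-1}h_j(B_{1/N},\dots,B_{j/N})\,\big(B_{(j+1)/N}-B_{j/N}\big)
\]
with continuous functions $|h_j|\le1$. Their fourth moments are bounded, so one of these sums satisfies the strict inequality in (\ref{strict}). In that sum, replace $B_{j/N}$ by $W_{nj/N}/\sqrt n$, where $W$ is the simple symmetric random walk and $N$ divides $n$. The result is $S_n/\sqrt n$ for a martingale with $|X_i|\le1$. By the central limit theorem and uniform integrability, $\E S_n^3>3K\sqrt n\,\E S_n^2$ for large $n$. \qed

\subsection{Azuma--Hoeffding's inequality with the true variance}

In the next theorem the variance appears as a factor in front of the Gaussian bound.

\begin{theorem}\label{thtail}
For all $x>0$,
\begin{equation}\label{tail1}
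\PP(S_n^*\ge xA)\le\frac{1-e^{-\sigma^2x^2/2}}{e^{x^2/2}-1-x^2/2},
\end{equation}
and for all $x\ge2$,
\begin{equation}\label{tail2}
\PP(S_n^*\ge xA)\le9\,\sigma^2x^2\,\Pb(x).
\end{equation}
\end{theorem}

\begin{remark} Two comments are in order.
\begin{enumerate}
\item Together with Pinelis' inequality, (\ref{tail2}) gives the bound $9\min(1,\sigma^2x^2)\Pb(x)$. By Theorem \ref{thexact} below, this is optimal for large $x$ up to an absolute constant, uniformly in $\sigma$.
\item Tail bounds that retain $\E S_n^2$ as a factor have been used in other contexts, for instance in \cite[Section 3]{JOWZ}. Our aim is the exact dependence on $\sigma$ and $x$.
\end{enumerate}
\end{remark}

\noindent\emph{Proof of Theorem \ref{thtail}.} Take $A=1$, and define the nondecreasing convex function
\[
\chi(w)=e^{w_+}-1-w_+.
\]
Its derivative $\chi'(w)=(e^w-1)_+$ is convex, and $\chi''\le\chi'+1$. Let $b=\sigma^2x^2/2$. Lemma \ref{disc} applies to $U(t,s)=\chi\big(xs-x^2(1-t)/2+b\big)$ with $\gamma=x^2/2$, and yields
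\[
\E\chi(xS_n-x^2/2+b)\le\chi(b)+b=e^b-1.
\]
By Doob's maximal inequality, $\PP(S_n^*\ge x)\le(e^b-1)/\chi(x^2/2+b)$. Since $e^{-w}\chi(w)$ is nondecreasing, $\chi(x^2/2+b)\ge e^b\chi(x^2/2)$. This proves (\ref{tail1}).

Next let $y\ge0$ and $Q(t,s)=\E(s+\sqrt tG-y)_+^3$. The function $Q_t=\frac12Q_{ss}=3\E(s+\sqrt tG-y)_+$ is convex in $s$. Put
\[
U(t,s)=Q(t,s_+)+Q(t,-s_+)-2Q(t,0).
\]
Then $U$ is of class $C^1$ for $t>0$, and $U_t$ is nonnegative and convex in $s$. Moreover,
\[
\tfrac12U_{ss}\le U_t+2Q_t(t,0)\le U_t+6\E(G-y)_+.
\]
As $U(0,s)=(s-y)_+^3$ and $U(1,0)=0$, Lemma \ref{disc} gives
\[
\E(S_n-y)_+^3\le6\sigma^2\,\E(G-y)_+.
\]
Choose $y=x-3/x$ and write $u=x^2\ge4$. We use Doob's inequality and the standard bounds $\E(G-y)_+\le\varphi(y)/(1+y^2)$ and $\varphi(x)\le(x+1/x)\Pb(x)$ to get
\[
\PP(S_n^*\ge x)\le\frac{2e^3}9\,\sigma^2x^2\,\Pb(x)\cdot e^{-9/(2u)}\frac{u^2+u}{u^2-5u+9}.
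\]
The factor after the dot is at most $2$, because $e^{9/(2u)}\ge1+9/(2u)$ and $u^3-2u^2-27u+81>0$ for $u\ge4$. Finally, $4e^3/9<9$. \qed

\subsection{Exact moderate deviations}

Let $\Psi_n(\sigma,x)$ be the supremum of $\PP(S_n^*\ge x\sqrt n)$ over all martingales with $|X_i|\le1$ and $\Var(S_n)\le\sigma^2n$. Stopping does not increase the variance, so the supremum is the same with $S_n$ in place of $S_n^*$. Recall that $W$ is the simple symmetric random walk.

\begin{theorem}\label{thexact}
Let $x\to\infty$ with $x=o(\sqrt n)$. Then, uniformly in $\sigma\in(0,1]$,
\[
\Psi_n(\sigma,x)\sim2\big(1-e^{-\sigma^2x^2/2}\big)\,\PP(W_n\ge x\sqrt n).
\]
If $x=o(n^{1/4})$, the last probability can be replaced by $\Pb(x)$.
\end{theorem}

The extremal martingale is a random walk that is stopped when it falls below a line of slope about $x/(2\sqrt n)$. This rule is Wald's one-sided sequential probability ratio test \cite{W47}.

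\medskip
\noindent\emph{Proof of Theorem \ref{thexact}.} Put $H_k(r)=\PP(\max_{0\le j\le k}W_j\ge r)$. We use two known facts. First, if $|X_i|\le1$ and $r\ge0$ is an integer, then $\PP(S_k\ge r)\le H_k(r)$; this is the one-sided case of \cite[Theorem 1]{K19}. By stopping, for all real $r$,
\begin{equation}\label{kato}
\PP(S_k^*\ge r)\le H_k(r-1).
\end{equation}
Second, let $I(u)=\sup_\lambda(\lambda u-\log\cosh\lambda)=u^2/2+O(u^4)$. If $r/\sqrt k\to\infty$ and $r/k\to0$, then the reflection principle and Cram\'er's theorem \cite[Chapter VIII]{Pe75} give
\begin{equation}\label{cramer}
H_k(r)\sim2\,\PP(W_k\ge r)\sim\sqrt{2/\pi}\;\frac{\sqrt k}r\,e^{-kI(r/k)}.
\end{equation}
This already proves the last assertion of the theorem.

\smallskip
\emph{Step 1. Preliminary estimates.} Set
\[
y=x\sqrt n,\quad H=H_n(y),\quad\lambda=\operatorname{artanh}(y/n),\quad\ell=\log\cosh\lambda,\quad m=\lfloor n/x\rfloor.
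\]
Then $\lambda\sim x/\sqrt n\to0$, $\ell\sim x^2/(2n)$ and $m\ell\sim x/2$. Also
\begin{equation}\label{crude0}
e^{-\lambda y+n\ell}=e^{-nI(y/n)}=O(xH).
\end{equation}
From (\ref{cramer}) and $I(u)\ge\lambda u-\ell$ we obtain, uniformly in $0\le k\le m$ and $|s|\le2\sqrt n$,
\begin{equation}\label{ratio}
H_{n-k}(y-s-1)\le(1+o(1))\,H\,e^{\lambda s-k\ell}.
\end{equation}
Let $\Lambda_k=\lambda S_k-k\ell$. Since $e^{\Lambda_k}$ is a supermartingale,
\begin{equation}\label{crude1}
\PP(S_k^*\ge r)\le e^{-\lambda r+k\ell}.
\end{equation}
By Kolmogorov's inequality, the level $1/\lambda$ is reached by time $k$ with probability at most $\lambda^2\E S_k^2$. Applying (\ref{crude1}) from that moment on, we get
\begin{equation}\label{crude2}
\PP(S_k^*\ge r)\le e^{1+\lambda}\lambda^2\,\E S_k^2\;e^{-\lambda r+k\ell},\qquad r\ge1/\lambda.
\end{equation}

If $\E X=0$ and $|X|\le1$, then $\ell'=\log\E e^{\lambda X}$ is at most $\min\{\ell,\chi(\lambda)\E X^2\}$. As $\chi$ is nondecreasing and $\chi(u)\le e^u-1-u$, for every real $w$ we have
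\[
\E\chi(w+\lambda X-\ell)\le\E\chi(w_++\lambda X-\ell')\le\chi(w)+\ell'\le\chi(w)+\chi(\lambda)\E X^2.
\]
Put $b=\chi(\lambda)\sigma^2n\sim\sigma^2x^2/2$. It follows that, for any stopping time $T\le n$,
\begin{equation}\label{wald}
\E\chi(\Lambda_T+b)\le\chi(b)+b=e^b-1.
\end{equation}
We must show that $\Psi_n(\sigma,x)\sim(1-e^{-b})H$ for every sequence $\sigma=\sigma_n$. Passing to subsequences, we may assume that $b\to\beta\in[0,\infty]$.

\smallskip
\emph{Step 2. Upper bound.} If $\beta=\infty$, use (\ref{kato}). Let $\beta<\infty$ and fix $M>0$. Put
\[
T=m\wedge\min\{k:S_k\ge\sqrt n\},\qquad p=\PP(S_n^*\ge y\mid\mathcal F_T).
\]
For large $n$, the level $y$ is not reached by time $T$. Also, $\Lambda_T<M$ implies $S_T<\sqrt n$ and $T=m$, because $\lambda\sqrt n-m\ell\sim x/2$. We split $\E p$ into three parts.

On $\{\Lambda_T\ge M\}$ we have $0<S_T\le\sqrt n+1$. By (\ref{kato}), (\ref{ratio}) and the monotonicity of $e^{-w}\chi(w)$,
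\[
p\le(1+o(1))He^{\Lambda_T}\le(1+o(1))\,H\,\frac{e^M}{\chi(M)}\,e^{-b}\chi(\Lambda_T+b).
\]
By (\ref{wald}), this event contributes at most $(1+o(1))(1-e^{-b})H\,e^M/\chi(M)$.

On $\{\Lambda_T<M,\ S_m\ge\sqrt n/4\}$ we have $p\le(1+o(1))He^M$ in the same way. By Chebyshev's inequality, this event has probability at most $16\sigma^2=o(b)$.

On $\{\Lambda_T<M,\ S_m<\sqrt n/4\}$ we have $\Lambda_m\le-x/5$ for large $n$. By (\ref{crude2}) and (\ref{crude0}),
\[
p\le O(xH)\,e^{-x/5}\,\lambda^2\,\E[(S_n-S_m)^2\mid\mathcal F_m],
\]
and the right-hand side has expectation $o(bH)$.

Since $b$ is bounded, $b=O(1-e^{-b})$. Letting $n\to\infty$ and then $M\to\infty$ gives the upper bound.

\smallskip
\emph{Step 3. Lower bound.} Suppose first that $0<\beta<\infty$, and fix $0<\beta'<\beta$. Let
\[
\tau=\min\{k:\lambda W_k-k\ell\le-\beta'\},\qquad S_k=W_{k\wedge\tau}.
\]
Optional stopping gives $\ell\,\E(\tau\wedge n)\le\beta'+\lambda+\ell$, while $\ell\sigma^2n\to\beta$. So $\Var(S_n)=\E(\tau\wedge n)\le\sigma^2n$ for large $n$. By the strong Markov property,
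\[
\PP(S_n^*\ge y)\ge H-\E\big[H_{n-\tau}(y-W_\tau)\,\mathbf 1_{\{\tau\le n\}}\big].
\]
On $\{\tau\le m\}$ we have $|W_\tau|\le\sqrt n$ for large $n$. By (\ref{ratio}), this event contributes at most $(1+o(1))He^{-\beta'}$ to the expectation. On $\{\tau>m\}$ we have $S_m>(m\ell-\beta')/\lambda\ge\sqrt n/4$, so that $\PP(\tau>m)\le16\sigma^2=O(x^{-2})$. By (\ref{crude1}) and (\ref{crude0}), this event contributes $O(H/x)$. Letting $\beta'\uparrow\beta$, we get $\liminf\Psi_n(\sigma,x)/H\ge1-e^{-\beta}$.

The case $\beta=\infty$ follows by monotonicity in $\sigma$. If $\beta=0$, fix $\varepsilon>0$ and put $\sigma_1^2=2\varepsilon/x^2$. Multiplying a martingale by an independent Bernoulli variable with mean $\sigma^2/\sigma_1^2$ shows that
\[
\Psi_n(\sigma,x)\ge\frac{\sigma^2}{\sigma_1^2}\Psi_n(\sigma_1,x)\ge(1+o(1))\,bH\,\frac{1-e^{-\varepsilon}}\varepsilon.
\]
Let $\varepsilon\to0$ to finish the proof. \qed

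\section{Sharp inequalities for functions of independent random variables}\label{ind}

Let $\xi_1,\dots,\xi_n$ be independent, with values in arbitrary measurable spaces $\mathcal X_1,\dots,\mathcal X_n$. Given $c_1,\dots,c_n>0$, equip the product space with the distance $d(u,v)=\sum_ic_i\mathbf 1_{\{u_i\ne v_i\}}$. Let $f$ be a measurable function with $|f(u)-f(v)|\le d(u,v)$, and write
\[
Z=f(\xi_1,\dots,\xi_n),\qquad A^2=\frac14\sum_{i=1}^nc_i^2,\qquad c=\max_ic_i.
\]

\subsection{McDiarmid's inequality with the true variance}

For $\sigma>0$ and $0<x\le\infty$, let $\delta(\sigma,x)$ be the smallest real $\delta$ such that
\begin{equation}\label{adm}
\E\big(\min(G-\delta,x)+r\big)_+^2\le\sigma^2+r^2\qquad\text{for all }r\ge0.
\end{equation}
This condition has a simple meaning. Put $Y_0=\min(G-\delta,x)$. The function $q(r)=\E(Y_0+r)_+^2-r^2$ has derivative $2\E\max(Y_0,-r)$, which decreases strictly from a positive value to $2\E Y_0$. If $\E Y_0>0$, then $q$ is unbounded and (\ref{adm}) fails. If $\E Y_0<0$, then
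\begin{equation}\label{clip}
\max q=\Var\big(\max(Y_0,-r)\big),\quad\text{where $r$ solves }\E\max(Y_0,-r)=0.
\end{equation}
Thus (\ref{adm}) bounds the variance of a centered, clipped Gaussian variable. This variance tends to $0$ as $\delta\to\infty$. The left-hand side of (\ref{adm}) is continuous and strictly decreasing in $\delta$, so $\delta(\sigma,x)$ is well defined. By monotone convergence, it is nondecreasing and left-continuous in $x\in(0,\infty]$.

The function $a\mapsto\Var(\max(G,a))$ has derivative $-2\Phi(a)\E(G-a)_+<0$, and decreases from $1$ to $0$. So (\ref{delta}) defines $\delta(\sigma)$ for $0<\sigma<1$, and (\ref{clip}) shows that $\delta(\sigma,\infty)=\delta(\sigma)$.

\begin{theorem}\label{thmc}
If $\Var(Z)\le\sigma^2A^2$, then for all $x>0$,
\begin{equation}\label{mc}
\PP\big(Z-\E Z\ge xA+4c\big)\le\Pb\big(x+\delta(\sigma,x)\big).
\end{equation}
The same bound applies to $-Z$.
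\end{theorem}

\begin{remark} We add three comments on (\ref{mc}).
\begin{enumerate}
\item Taking $a=0,1,2$ in (\ref{delta}) gives the approximate pairs $(\sigma^2,\delta(\sigma))=(0.341,0.399)$, $(0.068,1.083)$ and $(0.0057,2.008)$. As $\sigma\to0$, we have $\delta(\sigma)\sim2\sqrt{\log(1/\sigma)}$.
\item For $0<u\le x$, take $r=\sigma^2/u$ in (\ref{adm}) and restrict the expectation to $\{G\ge\delta+u\}$. This gives the explicit estimate
\[
\delta(\sigma,x)>\Phi^{-1}\Big(\frac{u^2}{\sigma^2+u^2}\Big)-u.
\]
\item With $u=x$, we see that the right-hand side of (\ref{mc}) is smaller than Cantelli's bound, which is attained by two-point laws with $n=1$. So the term $4c$ cannot be dropped. We have not optimized the number $4$.
\end{enumerate}
\end{remark}

The proof uses the following isoperimetric inequality. Denote by $P$ the law of $(\xi_1,\dots,\xi_n)$.

\begin{proposition}\label{iso}
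Let $t\ge0$. Let $B$ and $B'$ be measurable sets such that $B'$ contains every point within distance $t$ of $B$. Then
\[
P(B')\ge\Phi\Big(\Phi^{-1}(P(B))+\frac{t-4c}A\Big).
\]
\end{proposition}

For equal weights, the extremal sets were found by Harper, on the discrete cube \cite{Ha66} and in the continuous version of the problem for Hamming graphs \cite{Ha99}. For general product spaces, Marton \cite{Ma86}, Talagrand \cite{T95} and Yu \cite{Y22} give estimates at the exponential scale. We need the Gaussian profile itself, for arbitrary weights and for sets of every size. The idea of carrying this profile through an induction on the coordinates goes back to Bobkov \cite{Bo97}.

The induction step is the next lemma. Its proof uses the fact that a log-Lipschitz perturbation of a strongly log-concave law moves mass by a bounded distance; see \cite{KMP} for this principle in any dimension.

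\begin{lemma}\label{oned}
Let $\zeta$ take values in an interval of length $2\eta>0$, and put $L=\sqrt{1+\eta^2}$. Then, for all $r\ge0$,
\[
\Phi^{-1}\big(\E\Phi(\zeta+r)\big)\ge\Phi^{-1}\big(\E\Phi(\zeta)\big)+\frac rL-\frac43\eta^4.
\]
\end{lemma}
\emph{Proof.} Let $G$ be independent of $\zeta$, and let $F(u)=\E\Phi(\zeta+u)$ be the distribution function of $G-\zeta$. We bound $\Phi^{-1}(F(u+r))-\Phi^{-1}(F(u))$ from below for all $u$. By translation we may then assume $|\zeta|\le\eta$.

Write $F'=e^{-\psi}$ and $\mu(u)=\E[-\zeta\mid G-\zeta=u]$. Differentiation gives
\[
\psi''=1-\mu',\qquad0\le\mu'(u)=\Var(\zeta\mid G-\zeta=u)\le\eta^2-\mu(u)^2.
\]
Put $v=\eta^2/L^2$ and $h=(\mu'-v)_+$. Where $h>0$, we have $\mu'/v>1$ and $h\le\eta^4/L^2-\mu^2$. Hence
\[
\int h\,du\le\frac1v\int\Big(\frac{\eta^4}{L^2}-\mu^2\Big)_+\mu'\,du\le\frac1v\cdot\frac43\Big(\frac{\eta^2}L\Big)^3=\frac{4\eta^4}{3L}=:\varepsilon.
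\]
Define a probability density $e^{-\psi_0}$, with distribution function $F_0$, by $\psi_0'(u)=\psi'(u)+\int_{-\infty}^uh$. Then $\psi_0''\ge1-v=L^{-2}$, and so
\[
\psi_0'(u-\varepsilon L^2)\le\psi_0'(u)-\varepsilon\le\psi'(u)\le\psi_0'(u).
\]
These inequalities say that the corresponding likelihood ratios are monotone. Therefore
\[
F_0(u-\varepsilon L^2)\le F(u)\le F_0(u).
\]
The condition $\psi_0''\ge L^{-2}$ implies $(\Phi^{-1}\circ F_0)'\ge1/L$; this is the one-dimensional case of the theorem of Bakry and Ledoux \cite{BL96}. So, for $r\ge\varepsilon L^2$,
\[
\Phi^{-1}(F(u+r))\ge\Phi^{-1}(F_0(u+r-\varepsilon L^2))\ge\Phi^{-1}(F(u))+\frac rL-\varepsilon L.
\]
For $r<\varepsilon L^2$ the same conclusion follows from the monotonicity of $F$. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{iso}.} Order the coordinates so that $c=c_1\ge\dots\ge c_n$. Let $P_k$ be the law of $(\xi_1,\dots,\xi_k)$, and put
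\[
A_k^2=\frac14\sum_{i\le k}c_i^2,\qquad\eta_k=\frac{c_k}{2A_{k-1}},\qquad D_1=c,\qquad D_k=D_{k-1}+\frac43A_k\eta_k^4.
\]
For $k\ge2$ we have $A_k=A_{k-1}\sqrt{1+\eta_k^2}$ and $\eta_k^2\le1/(k-1)$. Hence $A_k\eta_k^4\le2^{-1/2}c\,(k-1)^{-3/2}$, and
\[
D_n\le c\Big(1+\frac{2\sqrt2}3\sum_{j\ge1}j^{-3/2}\Big)<4c.
\]
We prove by induction on $k$ that, in the product of the first $k$ spaces,
\begin{equation}\label{induct}
P_k(B')\ge\Phi\Big(\Phi^{-1}(P_k(B))+\frac{t-D_k}{A_k}\Big)\qquad\text{for all }t\ge0.
\end{equation}
Since $B\subset B'$, we may assume $t>D_k$ and $P_k(B)>0$. If $k=1$, then $B'$ is the whole space.

Let $k\ge2$. For $\omega\in\mathcal X_k$, denote by $B_\omega$ and $B'_\omega$ the sections of the two sets. Put
\[
\alpha(\omega)=\Phi^{-1}(P_{k-1}(B_\omega)),\qquad\alpha^*=\sup_\omega\alpha(\omega)>-\infty,\qquad r=\frac{t-D_{k-1}}{A_{k-1}}.
\]
The set $B'_\omega$ contains all points within distance $t$ of $B_\omega$. For every $\omega'$, it also contains all points within distance $t-c_k>0$ of $B_{\omega'}$. The induction hypothesis gives
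\[
P_{k-1}(B'_\omega)\ge\Phi(\zeta(\omega)+r),\qquad\zeta(\omega)=\max\{\alpha(\omega),\ \alpha^*-2\eta_k\}.
\]
If $\alpha^*=\infty$, then $P_k(B')=1$. Otherwise $\zeta=\zeta(\xi_k)$ lies in an interval of length $2\eta_k$. By Fubini's theorem, $P_k(B')\ge\E\Phi(\zeta+r)$ and $P_k(B)\le\E\Phi(\zeta)$. Lemma \ref{oned} now gives (\ref{induct}), because
\[
\frac r{\sqrt{1+\eta_k^2}}-\frac43\eta_k^4=\frac{t-D_k}{A_k}.
\]
\qed

\medskip
\noindent\emph{Proof of Theorem \ref{thmc}.} Let $Y=(Z-\E Z)/A$. The probability in (\ref{mc}) is less than one, and we may assume that it is positive. Write it as $\Pb(x+\delta)$. For $h\ge0$, apply Proposition \ref{iso} with
\[
B=\{Y\ge x+4c/A\},\qquad B'=\{Y\ge x-h\},\qquad t=hA+4c.
\]
We get $\PP(Y\ge x-h)\ge\Pb(x-h+\delta)$. Thus $Y$ is stochastically larger than $\min(G-\delta,x)$, and for all $r\ge0$,
\[
\E\big(\min(G-\delta,x)+r\big)_+^2\le\E(Y+r)^2\le\sigma^2+r^2.
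\]
Hence $\delta\ge\delta(\sigma,x)$. \qed

\subsection{Optimality of the shift}

Let $\Gamma_n(\sigma,x)$ be the supremum of $\PP(Z-\E Z\ge x\sqrt n)$ over all $Z$ as above with $c_1=\dots=c_n=2$ and $\Var(Z)\le\sigma^2n$. Here $A=\sqrt n$, as in Theorem \ref{thexact}.

\begin{theorem}\label{thopt}
Fix $0<\sigma<1$.
\begin{enumerate}
\item[(i)] For every $x>0$, $\ \lim_{n\to\infty}\Gamma_n(\sigma,x)=\Pb\big(x+\delta(\sigma,x)\big)$.
\item[(ii)] If $x\to\infty$ with $x=o(n^{1/4})$, then $\Gamma_n(\sigma,x)\sim\Pb\big(x+\delta(\sigma)\big)$.
\end{enumerate}
\end{theorem}

The extremal function in (ii) is a discrete version of $(G-a)_+$. Valettas \cite[Example 2.11]{V17} used this function to test lower bounds on the tails of convex functions in Gauss space.

\medskip
\noindent\emph{Proof of Theorem \ref{thopt}.} Put $x_n=x-8/\sqrt n$. For large $n$, Theorem \ref{thmc} gives
\begin{equation}\label{up}
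\Gamma_n(\sigma,x)\le\Pb\big(x_n+\delta(\sigma,x_n)\big).
\end{equation}

(i) The upper bound follows from (\ref{up}) and left-continuity. For the lower bound, fix $\delta>\delta(\sigma,x)$. Then $\E\min(G-\delta,x)<0$, and the maximum in (\ref{clip}) is strictly less than $\sigma^2$. By continuity, the same is true for all $x'>x$ close enough to $x$. For such $x'$ there is $r>0$ for which
\[
g(u)=\max\{-r,\min(u-\delta,x')\}
\]
satisfies $\E g(G)=0$ and $\Var(g(G))<\sigma^2$. As a function of the steps of $W$, the variable $Z=\sqrt n\,g(W_n/\sqrt n)$ has bounded differences $c_i=2$. By the central limit theorem, $\E Z=o(\sqrt n)$, and $\Var(Z)\le\sigma^2n$ for large $n$. Hence $\liminf\Gamma_n(\sigma,x)\ge\Pb(x'+\delta)$. Let $x'\downarrow x$, and then $\delta\downarrow\delta(\sigma,x)$.

(ii) We know that $\Delta=\delta(\sigma)-\delta(\sigma,x)$ decreases to $0$ as $x\to\infty$, and we need a rate. Let $a$ be as in (\ref{delta}), and put $N=(G-a)_+$ and $r=\E N=\delta(\sigma)-a$. Then $\sigma^2+r^2=\E N^2$. Once $\Delta\le r$, inequality (\ref{adm}) with $\delta=\delta(\sigma,x)$ gives
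\[
\E N^2\ge\E\big[(N+\Delta)^2\,\mathbf 1_{\{0<N\le x\}}\big].
\]
So $2\Delta\,\E[N\mathbf 1_{\{N\le x\}}]\le\E[N^2\mathbf 1_{\{N>x\}}]$, and $\Delta=O(e^{-x^2/4})$. Therefore the argument of $\Pb$ in (\ref{up}) equals $x+\delta(\sigma)+o(1/x)$. This proves the upper bound.

For the lower bound, put $a'=a+n^{-1/4}$ and
\begin{equation}\label{hinge}
Z=\max(W_n,\,a'\sqrt n).
\end{equation}
The non-uniform Berry--Esseen inequality \cite[Chapter V]{Pe75} states that
\[
|\PP(W_n\le u\sqrt n)-\Phi(u)|\le Cn^{-1/2}(1+|u|)^{-3}.
\]
Hence the first two moments of $Z/\sqrt n$ differ from those of $\max(G,a')$ by $O(n^{-1/2})$. Since $\Var(\max(G,a))$ has a negative derivative in $a$, we get $\Var(Z)\le\sigma^2n$ for large $n$. Also $\E Z/\sqrt n=\delta(\sigma)+O(n^{-1/4})$. By (\ref{cramer}) and $x=o(n^{1/4})$,
\[
\PP(Z-\E Z\ge x\sqrt n)\ge\PP(W_n\ge x\sqrt n+\E Z)\sim\Pb\big(x+\delta(\sigma)\big).
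\]
\qed

\section{Maxima of empirical processes and self-bounding functions}\label{emp}

Let $\mathcal G$ be a countable class of measurable functions, and let $\xi_1,\dots,\xi_n$ be independent. Assume that $|g(\xi_i)|\le U_i$ for all $g\in\mathcal G$, where the $U_i$ are positive constants. Let $Z$ be the supremum over $g\in\mathcal G$ of one of the sums
\[
\sum_{i=1}^ng(\xi_i),\qquad\sum_{i=1}^n\big(g(\xi_i)-\E g(\xi_i)\big),
\]
or of its absolute value. This is the setting of \cite[Theorem 5.2]{Fan}.

\begin{corollary}\label{coremp}
Put $A^2=\sum_iU_i^2$ and $U=\max_iU_i$. If $\Var(Z)\le\sigma^2A^2$, then for all $x>0$,
\[
\PP\big(Z-\E Z\ge xA+8U\big)\le\Pb\big(x+\delta(\sigma,x)\big),
\]
and likewise for $-Z$. If $U_i=1$, then in the regime of Theorem \ref{thopt}(ii) the supremum of $\PP(Z-\E Z\ge x\sqrt n)$ over all such $Z$ is asymptotically equivalent to $\Pb(x+\delta(\sigma))$. This remains true for i.i.d.\ samples and classes of two functions.
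\end{corollary}
\emph{Proof.} Changing $\xi_i$ changes $Z$ by at most $c_i=2U_i$, so Theorems \ref{thmc} and \ref{thopt} give the upper bounds. The variable (\ref{hinge}) is the maximum of the empirical process of a Rademacher sample over the two functions $g_1(u)=u$ and $g_2(u)=a'/\sqrt n$. \qed

\medskip
Suppose next that $0\le f-f_i\le1$ for each $i$, where $f_i$ does not depend on the $i$th coordinate. This holds for self-bounding functions, and in particular for Vapnik--Chervonenkis entropies and conditional Rademacher averages \cite{BLM00,BLM03}. Then $c_i=1$, and Theorem \ref{thmc} gives, with $\sigma^2=4\Var(Z)/n>0$,
\[
\PP\Big(\pm(Z-\E Z)\ge\tfrac12x\sqrt n+4\Big)\le\Pb\big(x+\delta(\sigma,x)\big),\qquad x>0.
\]

Like the bounds of \cite{Fan}, the bounds of this section use only the variance and the sizes of the increments, and so they depend on $n$. They do not replace the inequalities of Klein and Rio \cite{KR05} or of \cite{BLM00} when the variance factors in those inequalities are much smaller than $A^2$.

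\begin{thebibliography}{99}
\bibitem{A67} K. Azuma, Weighted sums of certain dependent random variables, T\^ohoku Math. J. 19 (1967).
\bibitem{BL96} D. Bakry, M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. 123 (1996).
\bibitem{Ba83} J. Bather, Optimal stopping of Brownian motion: a comparison technique, in: Recent Advances in Statistics, Academic Press, 1983.
\bibitem{B07} V. Bentkus, On measure concentration for separately Lipschitz functions in product spaces, Israel J. Math. 158 (2007).
\bibitem{Bo97} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, Ann. Probab. 25 (1997).
\bibitem{BLM00} S. Boucheron, G. Lugosi, P. Massart, A sharp concentration inequality with applications, Random Structures Algorithms 16 (2000).
\bibitem{BLM03} S. Boucheron, G. Lugosi, P. Massart, Concentration inequalities using the entropy method, Ann. Probab. 31 (2003).
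\bibitem{D13} D. Dzindzalieta, Random walks maximizing the probability to visit an interval, preprint, 2013.
\bibitem{E74} M. L. Eaton, A probability inequality for linear combinations of bounded random variables, Ann. Statist. 2 (1974).
\bibitem{EVG} A. R. Esposito, A. Vandenbroucque, M. Gastpar, Distribution-dependent improvements of McDiarmid's inequality via R\'enyi divergence, arXiv:2610.17736.
\bibitem{Fan} X. Fan, Gaussian martingale inequality applies to random functions and maxima of empirical processes, arXiv:1706.03916.
\bibitem{F75} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).
\bibitem{Ha66} L. H. Harper, Optimal numberings and isoperimetric problems on graphs, J. Combin. Theory 1 (1966).
\bibitem{Ha99} L. H. Harper, On an isoperimetric problem for Hamming graphs, Discrete Appl. Math. 95 (1999).
\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
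\bibitem{JOWZ} Y. Jiao, A. Osekowski, L. Wu, Y. Zuo, Best constants in noncommutative Burkholder inequalities, arXiv:2609.30600.
\bibitem{K19} G. Kato, A tight bound of tail probabilities for a discrete-time martingale with uniformly bounded jumps, arXiv:1905.06003.
\bibitem{KMP} K. A. Khudiakova, J. Maas, F. Pedrotti, $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, preprint, 2024.
\bibitem{KR05} T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005).
\bibitem{Ma86} K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32 (1986).
\bibitem{M89} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge Univ. Press, 1989.
\bibitem{Mi75} T. P. Miroshnichenko, Optimal stopping of the integral of a Wiener process, Theory Probab. Appl. 20 (1975).
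\bibitem{Pe75} V. V. Petrov, Sums of Independent Random Variables, Springer, 1975.
\bibitem{P06} I. Pinelis, On normal domination of (super)martingales, Electron. J. Probab. 11 (2006).
\bibitem{R09} E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, J. Theoret. Probab. 22 (2009).
\bibitem{R13} E. Rio, On McDiarmid's concentration inequality, Electron. Commun. Probab. 18 (2013).
\bibitem{T95} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995).
\bibitem{V17} P. Valettas, On the tightness of Gaussian concentration for convex functions, arXiv:1706.09446.
\bibitem{W47} A. Wald, Sequential Analysis, Wiley, 1947.
\bibitem{Y22} L. Yu, Exact exponents for concentration and isoperimetry in product Polish spaces, arXiv:2205.07596.
\end{thebibliography}
\end{document}
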